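\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\bm{t}_x}
\newcommand{\txH}{\hat{\bm{t}}_{xH}}
\newcommand{\T}{\bm{T}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\bhat}{\hat{\bm{\beta}}}
\newcommand{\YC}{\hat{Y}_{\mathrm{CAL}}}
\newcommand{\YG}{\hat{Y}_{\mathrm{GREG}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A\arabic{assume}}

\begin{document}

\title{Calibration estimation in dual frame surveys:\\
a short proof of the asymptotic properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inference from calibrated survey weights relies on the fact that
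every smooth distance function leads, in large samples, to the regression
estimator. For dual frame surveys, Ranalli, Arcos, Rueda and Teodoro show that
the two estimators of a total differ by $O_p(N/n)$, are asymptotically normal
and admit a consistent variance estimator. Their argument rests on the
expansion of the Lagrange multiplier due to Deville and S\"arndal. We give a
self-contained proof that needs no such expansion. One contraction, built from
the least squares projection, shows that the weights exist and expresses the
difference between the two estimators exactly, as a weighted sum of regression
residuals. The limit theorems then follow from Markov's inequality and
Slutsky's theorem. Two conditions left implicit in the original proof are
stated, and examples show that neither can be removed.
\end{abstract}

\noindent {\bf Keywords}: Asymptotic equivalence, Contraction mapping, Hartley
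estimator, Regression estimation, Survey sampling.

\section{Introduction}\label{sec:intro}

A survey that draws its samples from two overlapping lists has to produce one
set of weights, and these weights are usually required to reproduce known
population totals. The estimator of \citet{hartley} deals with the overlap, and
the calibration method of \citet{ds} deals with the totals. \citet{rart}
combine the two. Their main theoretical result is that the calibration
estimator is within $O_p(N/n)$ of a regression estimator, which in turn is
design consistent and asymptotically normal, with a variance that can be
estimated from the residuals. It is stated in three parts, as their
Theorems~1--3, with two corollaries.

The difficulty lies in the comparison of the two estimators, because
calibration weights are defined only implicitly. The usual treatment shows in
turn that a Lagrange multiplier exists, that it is small and that it has a
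linear expansion, and then substitutes the expansion into the estimator. In
this paper these four steps are replaced by one fixed point equation. The
equation says that \emph{the calibration adjustment equals the regression
adjustment plus the least squares residual of the nonlinear part of the
calibration function}. We prove all three theorems and both corollaries, with
the original rates, and use no earlier result on calibration.

Section~\ref{sec:review} fixes the notation and reviews the available proofs.
Section~\ref{sec:dual} states the finite sample identity and the limit theorems
for the dual-frame approach, and Section~\ref{sec:single} carries them over to
the single-frame approach. Section~\ref{sec:ex} shows that two conditions used
tacitly by \citet{rart} cannot be dropped. Section~\ref{sec:concl} concludes,
and the proofs are collected in the Appendix.

\section{Calibration in dual frame surveys}\label{sec:review}

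Two frames $A$ and $B$ cover a population of $N$ units and split it into the
domains $a$ (frame $A$ only), $b$ (frame $B$ only) and $ab$ (both frames).
Independent samples $s_A$ and $s_B$, of sizes $n_A$ and $n_B$, are drawn with
positive inclusion probabilities $\pi_{Ak}$ and $\pi_{Bk}$. Put $n=n_A+n_B$ and
let $s$ be the disjoint union of the samples, so that a unit drawn from both
frames is listed twice. For a fixed $\eta\in(0,1)$, the Hartley weights are
\[
d_k=\begin{cases}
1/\pi_{Ak} & k\in s_A\cap a,\\
\eta/\pi_{Ak} & k\in s_A\cap ab,\\
(1-\eta)/\pi_{Bk} & k\in s_B\cap ab,\\
1/\pi_{Bk} & k\in s_B\cap b.
\end{cases}
\]
They are positive and satisfy $E(\sum_{k\in s}d_k)=N$. The target is
$Y=\sum_{k=1}^Ny_k$, and $\x_k$ is a row vector of $p$ auxiliary variables with
known total $\tx$. Write
\[
\hat Y_H=\sum_{k\in s}d_ky_k,\qquad \txH=\sum_{k\in s}d_k\x_k,\qquad
\De=\tx-\txH,\qquad \T=\sum_{k\in s}d_k\x_k^T\x_k .
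\]
The Euclidean norm and its operator norm are both denoted by $\|\cdot\|$.

The calibration estimator is $\YC=\sum_{k\in s}w_ky_k$, where the $w_k$ solve
\begin{equation}\label{eq:cal}
\min\sum_{k\in s}G(w_k,d_k)\qquad\text{subject to}\qquad
\sum_{k\in s}w_k\x_k=\tx .
\end{equation}
Weights that meet the constraint are called \emph{calibrated}. As usual,
$G(\cdot,d)$ is strictly convex and continuously differentiable on an interval,
with its minimum at $d$. Its derivative is $g(\cdot,d)$, and the calibration
function $F_k$ is defined by $g(d_kF_k(t),d_k)=t$. Thus $F_k(0)=1$, and $G$ is
scaled so that $F_k'(0)=1$. For the customary distances $F_k=F$ does not depend
on $k$: the Euclidean, raking and Kullback-Leibler distances give $1+t$, $e^t$
and $1/(1-t)$, respectively.

When $\T$ is nonsingular, the Euclidean distance gives the calibrated weights
$d_k(1+u_k)$, where $u_k=\x_k\T^{-1}\De^T$, and the generalized regression
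estimator
\begin{equation}\label{eq:greg}
\YG=\sum_{k\in s}d_k(1+u_k)y_k=\hat Y_H+\De\bhat,\qquad
\bhat=\T^{-1}\sum_{k\in s}d_k\x_k^Ty_k .
\end{equation}
Its residuals are $\hat e_k=y_k-\x_k\bhat$. On samples for which an estimator
is undefined, it may be given any value.

For one frame, \citet{ds} compare $\YC$ with $\YG$ through the Lagrange
multiplier $\lam$ of \eqref{eq:cal}. They pass to a limit of the calibration
equations and invert it locally, to show that $\lam$ exists with probability
tending to one and is $O_p(n^{-1/2})$. They next obtain
$\lam=\T^{-1}\De^T+O_p(n^{-1})$, their Result~3, and finally expand the
estimator. \citet{rart} quote Result~3 and carry out the last step, and
\citet{glr} derive their equivalence statement from the same result.

The first steps have known shortcuts. \citet{owen} bounds the multiplier
directly for empirical likelihood, as do \citet{cs} for survey data.
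\citet{ns} obtain its existence and order together, for general distances, by
optimizing the dual criterion over a small ball. In these arguments the
multiplier is still expanded afterwards. In related work, \citet{dt} discuss
when \eqref{eq:cal} has a solution, and \citet{saegusa} treats calibrated
Hartley estimators by empirical process methods.

The tools used below are classical. Fixed point proofs of existence for
constrained estimators go back at least to \citet{as}. Our contraction is
Newton's method with the derivative frozen at the starting point \citep{ka},
and \citet{ds} already note that the first Newton step gives the regression
estimator. Writing the error of an estimator in terms of residuals is also
standard \citep{ssw}. What we add is to write the iteration with an orthogonal
projection. The contraction property is then immediate, and the fixed point
equation is itself the required comparison of the two estimators.

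\section{Asymptotic theory: dual-frame methods}\label{sec:dual}

\subsection{An exact expression for $\YC-\YG$}

In this subsection the sample is fixed. Let $R_k(t)=F_k(t)-1-t$ be the
nonlinear part of the calibration function. Suppose that, for some constants
$K,\delta>0$ and all $k$,
\begin{equation}\label{eq:smooth}
|R_k'(t)|\le K|t|\le\tfrac12\qquad\text{for }|t|\le\delta .
\end{equation}
For a common function $F$, such constants exist as soon as $F''(0)$ does,
because $R_k'(t)=F'(t)-F'(0)$. By the mean value theorem, $R_k$ is then
$\frac12$-Lipschitz on $[-\delta,\delta]$, and $|R_k(t)|\le Kt^2$ there.

\begin{lemma}\label{lem}
Suppose that \eqref{eq:smooth} holds, $\|\x_k\|\le M$ for $k\in s$, $\T$ is
nonsingular and
\[
\rho:=2M\,\|\T^{-1}\|\,\|\De\|\le\delta .
\]
Then \eqref{eq:cal} has a unique solution. It has the form $w_k=d_kF_k(z_k)$,
with $z_k=\x_k\lam$ and $|z_k|\le\rho$, and
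\begin{equation}\label{eq:exact}
\YC-\YG=\sum_{k\in s}d_kR_k(z_k)\,\hat e_k .
\end{equation}
In particular, $|\YC-\YG|\le K\rho^2\sum_{k\in s}d_k|\hat e_k|$.
\end{lemma}

\subsection{Asymptotic properties of $\YG$ and $\YC$}\label{sec:asym}

As in \citet{rart}, the setting is that of \citet{if}: a sequence of
populations and pairs of designs along which $N$, the frame sizes and the
sample sizes tend to infinity, with $p$ and $\eta$ fixed. Probabilities refer
to the designs. \citet{rart} also require $n_A/n$ and the share of each frame
lying outside the overlap to converge in $(0,1)$; we shall not need this. We
keep their numbering of assumptions and results.

Let $\bm S$ be the design covariance matrix of $(\hat Y_H,\txH)^T$. Let
$v(\cdot)$ be a variance estimator for Hartley totals, that is, the sum over
the two frames of a quadratic form in the sample values. Let $\hat{\bm S}$ be
the corresponding estimator of $\bm S$.

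\begin{assume}\label{A1}
The coefficient $\bm B_U=(\sum_{k=1}^N\x_k^T\x_k)^{-1}\sum_{k=1}^N\x_k^Ty_k$
has a limit $\bm B$. The Hartley estimators of the two sums are consistent, so
that $\T$ is nonsingular with probability tending to one and
$\bhat-\bm B_U=o_p(1)$.
\end{assume}

\begin{assume}\label{A2}
$nN^{-2}\bm S$ converges to a positive definite matrix $\bm\Sigma$.
\end{assume}

\begin{assume}\label{A3}
$\bm Z:=\sqrt n\,N^{-1}(\hat Y_H-Y,\ \txH-\tx)^T\law N(\bm 0,\bm\Sigma)$.
\end{assume}

\begin{assume}\label{A4}
$nN^{-2}\hat{\bm S}=\bm\Sigma+o_p(1)$.
\end{assume}

The first results concern the regression estimator. Put
$\hat t_{eH}=\sum_{k\in s}d_k(y_k-\x_k\bm B_U)$, and let $v(\YG)$ be the
variance estimator $v$ evaluated at the residuals $\hat e_k$.

\begin{theorem}\label{th1}
If \ref{A1}--\ref{A3} hold, then $\YG-Y=O_p(Nn^{-1/2})$ and
\[
\frac{\YG-Y}{\sqrt{V(\hat t_{eH})}}\law N(0,1).
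\]
\end{theorem}

\begin{theorem}\label{th2}
If \ref{A1}, \ref{A2} and \ref{A4} hold, then
$v(\YG)=V(\hat t_{eH})+o_p(N^2n^{-1})$.
\end{theorem}

\begin{corollary}\label{co1}
If \ref{A1}--\ref{A4} hold, then $(\YG-Y)/\sqrt{v(\YG)}\law N(0,1)$.
\end{corollary}

For a general distance, \citet{rart} add two assumptions.

\begin{assume}\label{A5}
The values $F_k(\x_k\lam)$ are all defined for $\lam$ in an open neighborhood
of $\bm 0$.
\end{assume}

\begin{assume}\label{A6}
$\|\x_k\|\le M$ for all $k$ and $N$, and the second derivatives $F_k''(0)$
exist and are bounded.
\end{assume}

With a common $F$, as in their definition of $\YC$, these imply
\eqref{eq:smooth}. If $F_k$ varies with $k$, the smoothness at zero has to be
understood uniformly in $k$ and $N$, here as in the original proof, and we take
it to mean \eqref{eq:smooth}. The remark at the end of the Appendix shows that
the uniform bound $R_k(t)=O(t^2)$ used in that proof is also enough.

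The original proof relies on two further conditions, which come with the
framework of \citet{ds} but are not listed.

\begin{assume}\label{A7}
(i) $\|\T^{-1}\|=O_p(N^{-1})$; \quad (ii) $\sum_{k\in s}d_k|y_k|=O_p(N)$.
\end{assume}

Part (i) enters there through Result~3 of \citet{ds}, and part (ii) when the
remainders of the weights are multiplied by $y_k$ and summed. Part (i) holds if
$N^{-1}\T$ has a nonsingular limit in probability. Part (ii) holds, by Markov's
inequality, if the population mean of $|y_k|$ is bounded. Section~\ref{sec:ex}
shows that the next two statements are false if either part is omitted.

\begin{theorem}\label{th3}
If \ref{A1}--\ref{A3} and \ref{A5}--\ref{A7} hold, then \eqref{eq:cal} has a
unique solution with probability tending to one, and
\[
\YC-\YG=O_p(Nn^{-1}).
\]
\end{theorem}

\begin{corollary}\label{co2}
If \ref{A1}--\ref{A7} hold, then $(\YC-Y)/\sqrt{v(\YG)}\law N(0,1)$.
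\end{corollary}

\section{Asymptotic theory: single-frame methods}\label{sec:single}

If both inclusion probabilities are known for the sampled units of the overlap,
calibration can start from the weights of \citet{bankier} and \citet{kalton}.
These are $d_k^\star=(\pi_{Ak}+\pi_{Bk})^{-1}$ on $ab$ and $d_k^\star=d_k$
elsewhere. Apart from the assumptions, our proofs use only that the starting
weights are positive and that their sum has expectation $N$. Both facts are
true of $d_k^\star$. All the results of Section~\ref{sec:dual} therefore hold
for single-frame calibration, with $d_k^\star$ in place of $d_k$ in the
definitions and assumptions.

\section{Examples}\label{sec:ex}

This section plays no part in the proofs. We construct two sequences of surveys
that satisfy \ref{A1}--\ref{A6} and one part of \ref{A7} each, and for which
the conclusions of Theorem~\ref{th3} and Corollary~\ref{co2} fail.

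For an integer $j\to\infty$, put $m=2j^5$ and $r=j^4$, and take either
\[
\text{(I)}\quad \nu=j^4,\ c=j^3\qquad\text{or}\qquad
\text{(II)}\quad \nu=j,\ c=1 .
\]
Let $\varepsilon=\sqrt{\nu/r}\le1$. The population has five strata of $m$ units
each, the first three forming domain $a$. There is one auxiliary variable. In
the table, $\pm$ means that each sign is taken by half of the stratum.
\[
\begin{array}{c|ccccc}
 & a_0 & a_+ & a_- & ab & b\\ \hline
x_k & \pm\varepsilon & \varepsilon & -\varepsilon & 0 & 0\\
y_k & 0 & c & c & 0 & \pm1
\end{array}
\]
Both frames use stratified simple random sampling without replacement, with
$\nu$ units from $a_0$ and $r$ units from every other stratum. Thus $N=5m$ and
$n=\nu+5r$, and the ratios mentioned in Section~\ref{sec:asym} converge in
$(0,1)$. We use raking, $F(t)=e^t$, so \ref{A5} and \ref{A6} hold.

The sums $\T=3m\varepsilon^2$ and $\sum_{k\in s}d_kx_ky_k=0$ always equal their
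population values. Hence $\bhat=\bm B_U=0$, \ref{A1} holds and $\YG=\hat Y_H$.
Let $\xi$ be the sample mean of $x_k/\varepsilon$ in $a_0$, and $\zeta$ that of
$y_k$ in $b$. Then $\tx=0$ and
\[
(\hat Y_H-Y,\ \txH-\tx)=\frac{m}{\sqrt r}\,(\sqrt r\,\zeta,\ \sqrt\nu\,\xi).
\]
The variables $\sqrt r\,\zeta$ and $\sqrt\nu\,\xi$ are independent, have
variances tending to one and, by the normal approximation to the hypergeometric
distribution, are asymptotically $N(0,1)$. This gives \ref{A2} and \ref{A3}.
The usual stratified variance estimator satisfies \ref{A4}, since the sample
variances of the signs tend to one in probability and every within-stratum
sample covariance is zero. In case (I) we have $\T=3N/5$, so \ref{A7}(i) holds.
In case (II) we have $|y_k|\le1$, so \ref{A7}(ii) holds.

With $\theta=\varepsilon\lambda$, the calibration constraint reads
$(3+\xi)e^{\theta}=(3-\xi)e^{-\theta}$. Since $c/\nu=1/j$ in both cases,
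\[
\YC-\YG=cm\,(e^{\theta}+e^{-\theta}-2)
=2cm\big\{(1-\xi^2/9)^{-1/2}-1\big\}\ \ge\ \frac{m}{9j}\,\nu\xi^2 .
\]
Now $\nu\xi^2\law\chi^2_1$, while $Nn^{-1/2}$ is of order $m/j^2$. So
$(\YC-\YG)/(Nn^{-1/2})$ tends to infinity in probability. This rules out the
rate in Theorem~\ref{th3} and, in view of Corollary~\ref{co1}, the limit in
Corollary~\ref{co2}.

\section{Conclusions}\label{sec:concl}

The large sample theory of calibration in dual frame surveys follows from two
exact formulas, \eqref{eq:greg} and \eqref{eq:exact}. For Theorems~\ref{th1}
and~\ref{th2} the saving is modest: keeping $\bhat$ inside a linear or
quadratic form removes the remainder terms of the original proofs. The main
saving is in Theorem~\ref{th3}, where the limiting calibration equations, their
local inverse and the expansion of the multiplier are no longer needed. Because
Lemma~\ref{lem} is deterministic, it also gives a condition for the existence
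of the weights, and a bound on the effect of the choice of distance, that can
be computed from the sample at hand.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem}]
Give $\mathbb R^s$ the inner product $\langle f,h\rangle=\sum_{k\in s}d_kf_kh_k$,
with norm $\|\cdot\|_d$. Let $P$ be the orthogonal projection onto
$\X=\{(\x_k\lam)_{k\in s}:\lam\in\mathbb R^p\}$. Then $u\in\X$ and
$(I-P)y=\hat e$. Consider the ball $D=\{z\in\X:\|z\|_d\le2\|u\|_d\}$. If
$z=(\x_k\lam)_{k\in s}\in D$, then
\[
\frac{\|\lam\|^2}{\|\T^{-1}\|}\le\lam^T\T\lam=\|z\|_d^2\le4\|u\|_d^2
=4\De\T^{-1}\De^T\le4\|\T^{-1}\|\,\|\De\|^2,
\]
and so $|z_k|\le M\|\lam\|\le\rho\le\delta$.

Write $R(z)=(R_k(z_k))_{k\in s}$. On $[-\delta,\delta]$ each $R_k$ is
$\frac12$-Lipschitz with $R_k(0)=0$, and $P$ does not increase norms. Hence
\[
z\longmapsto u-PR(z)
\]
is $\frac12$-Lipschitz on $D$. It maps $D$ into $D$, because its values lie in
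$\X$ and have norm at most $\|u\|_d+\frac12\|z\|_d\le2\|u\|_d$. By the
contraction principle it has a fixed point $z=(\x_k\lam)_{k\in s}\in D$. Adding
$1+R(z)$ to both sides of $z=u-PR(z)$ gives
\begin{equation}\label{eq:key}
\big(F_k(z_k)\big)_{k\in s}=(1+u)+(I-P)R(z).
\end{equation}

The last term is orthogonal to every auxiliary variable. So the weights
$w_k=d_kF_k(z_k)$ are calibrated, as the $d_k(1+u_k)$ are. They are the unique
solution of \eqref{eq:cal}: since $g(w_k,d_k)=\x_k\lam$, strict convexity gives,
for any other calibrated weights $w_k'$,
\[
\sum_{k\in s}\{G(w_k',d_k)-G(w_k,d_k)\}>\sum_{k\in s}(w_k'-w_k)\x_k\lam=0 .
\]
Finally, the inner product of \eqref{eq:key} with $y$ gives
\[
\YC-\YG=\langle(I-P)R(z),y\rangle=\langle R(z),\hat e\rangle .
\]
This is \eqref{eq:exact}, and the bound follows from $|R_k(z_k)|\le K\rho^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th1} and \ref{th2} and Corollary \ref{co1}]
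Let $\hat\gam$, $\gam_U$ and $\gam$ be the column vectors $(1,-\bm b^T)^T$ for
$\bm b=\bhat$, $\bm B_U$ and $\bm B$, respectively. By \eqref{eq:greg} and
bilinearity,
\[
\frac{\sqrt n}{N}(\YG-Y)=\hat\gam^T\bm Z,\qquad
V(\hat t_{eH})=\gam_U^T\bm S\gam_U,\qquad
v(\YG)=\hat\gam^T\hat{\bm S}\hat\gam .
\]
By \ref{A1}, $\gam_U\to\gam$, and $\hat\gam\to\gam$ in probability. By
\ref{A2}, $nN^{-2}V(\hat t_{eH})\to\sigma^2:=\gam^T\bm\Sigma\gam$, which is
positive as $\gam\ne\bm 0$. Slutsky's theorem gives
$\hat\gam^T\bm Z\law N(0,\sigma^2)$ under \ref{A3}, and
$nN^{-2}v(\YG)=\sigma^2+o_p(1)$ under \ref{A4}. The three statements follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3} and Corollary \ref{co2}]
By \ref{A3} and \ref{A7}(i), $\rho=O_p(n^{-1/2})$. So Lemma~\ref{lem} applies
with probability tending to one, and gives
\[
|\YC-\YG|\le K\rho^2\Big(\sum_{k\in s}d_k|y_k|+M\|\bhat\|\sum_{k\in s}d_k\Big).
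\]
The bracket is $O_p(N)$ by \ref{A7}(ii), \ref{A1} and Markov's inequality for
$\sum_{k\in s}d_k$. This proves the theorem. Under \ref{A4} we have
$v(\YG)=N^2n^{-1}(\sigma^2+o_p(1))$, so
$(\YC-\YG)/\sqrt{v(\YG)}=O_p(n^{-1/2})$, and Corollary~\ref{co2} follows from
Corollary~\ref{co1}.
\end{proof}

\noindent\textbf{Remark.} Suppose that, in place of \eqref{eq:smooth}, we know
only that $|R_k(t)|\le Kt^2$ for $|t|\le\delta$, and decrease $\delta$ so that
$K\delta\le\frac12$. Each $F_k$ is continuous, being the inverse of a
continuous increasing function, and $\|R(z)\|_d\le\frac12\|z\|_d$ still holds
on $D$. So $z\mapsto u-PR(z)$ is a continuous map of the closed ball $D$ into
itself, and it has a fixed point by Brouwer's theorem. The rest of the proofs
is unchanged.

\end{document}
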